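# Distribution-Free Assessment of Overlap in Longitudinal Studies: Minimum Cuts and the Limits of Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a treatment regime over many periods requires that the states it leads to be represented in the data. This assumption is known as sequential positivity, distributional overlap, or concentrability. We study how much of it can be refuted from i.i.d. trajectories, assuming only that transitions under the regime are Markov. Using cuts of the state space, we construct an upper confidence bound for overlap that is valid in finite samples.

When propensity scores are unknown, no valid method improves much on the limit of this bound. The limit is exactly optimal if the state is the full history and the baseline covariate has no atoms. It is optimal up to a factor $c/(2-c)$ for every Markov decision process whose states have a joint density and whose propensity scores are at most $1-c$. As a result, even exponentially poor overlap can be undetectable at every sample size.

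Known propensity scores change the answer. For the same Markov processes, with known scores in $[c,1-c]$, the sample size needed to refute overlap is exponential in the width of the narrowest violated multi-period cut. This characterization allows a constant factor in the overlap level and polynomial slack in the sample size and horizon. For a controlled random walk we obtain the exact exponent of the best confidence bound.

**Keywords:** overlap, time-varying treatment, concentrability, distribution-free, partial identification, minimum cut

## 1 Introduction

The effect of a treatment regime can be learned without extrapolation only if the data visit the states that the regime would visit. Let $S_t$ be a unit's state in period $t$. For $t=1,\dots,H$, let $A_t=1$ if the treatment received agrees with a given deterministic regime, and $A_t=0$ otherwise. We say that the unit *adheres* or *deviates*. Let $Q$ be the law of the states when everyone adheres, as given by the g-formula [Robins, 1986]. The longitudinal form of strict overlap is the following.

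**Condition 1** (Strict sequential overlap)**.** *For some $\eta>0$,*
$$\mathbb P(S_t\in B,\ A_t=1)\ \ge\ \eta\,Q(S_t\in B)\quad\text{for all } t\le H \text{ and all measurable } B.$$

Following Lei et al. [2021], we call the largest such $\eta$ the *overlap slack* $\mathcal O^*$, set to zero if there is none. An upper confidence bound for it is an *O-value*. If $S_t$ is the whole history, $1/\mathcal O^*$ is the largest cumulative inverse probability weight. In a Markov decision process (MDP), it is the concentrability coefficient [Munos, 2003, Chen and Jiang, 2019]. A bound on this coefficient is what lets off-policy estimators avoid errors that grow exponentially with the horizon [Liu et al., 2018, Kallus and Uehara, 2020]. It can fail in systems as simple as a queue [Mehrabi and Wager, 2024].

In practice the condition is checked by inspecting fitted weights [Cole and Hernán, 2008, Petersen et al., 2012]. For a single period, Lei et al. [2021] replaced such checks by O-values that are valid however the propensity score was fitted. Their argument rests on two facts: both distributions being compared are sampled, and coarsening the covariates can only increase overlap. With several periods, both facts fail. The law $Q$ is never sampled, and coarsening the state can decrease overlap exponentially [Jia et al., 2024]. Extreme weights from a coarse model therefore do not establish a violation, even if that model fits the coarsened data perfectly.

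In this paper, we identify the violations that can be established. There are three findings.

1. **Bottlenecks can always be detected.** If many units reach a region before they first deviate, and few units leave it while adhering, then overlap is poor. This gives an O-value that is valid in finite samples (Theorem 3.1).

2. **With unknown propensity scores, essentially nothing else can be detected.** This is exact for full histories with an atomless baseline (Theorem 3.2). It holds up to a factor $c/(2-c)$, at any horizon, for every MDP with a joint density and propensity scores at most $1-c$ (Theorem 3.3). In particular, a regime that drifts away from the data through small, noisy steps leaves no distribution-free evidence of doing so (Corollary 3.1).

3. **With known propensity scores, drift can be detected.** For MDPs with a joint density and scores in $[c,1-c]$, polynomially many trajectories suffice when a cut of logarithmic width is violated. Up to a constant factor in the overlap level, they suffice only then (Theorem 3.4).

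Theorem 4.1 shows the contrast in a single example, in which $\mathcal O^*$ is smaller than every power of the sample size $n$. No O-value falls below a fixed constant if the propensity scores are unknown. If they are known, the best O-value is $n^{-\gamma+o(1)}$ for an explicit $\gamma\in(0,1)$.

## 2 Preliminaries

### 2.1 Notation and assumptions

A trajectory is $(S_1,A_1,\dots,S_H,A_H,S_{H+1})$, with states in standard Borel spaces. Its law is $P$.

**Assumption 1.** *We observe $n$ i.i.d. trajectories.*

**Assumption 2.** *There are kernels $K_t$ such that, on $\{A_t=1\}$, the law of $S_{t+1}$ given the past is $K_t(\cdot\mid S_t)$.*

Assumption 2 holds automatically when the state contains the history. Let $P_t$ be the law of $S_t$, and put
$$Q=P_1\otimes K_1\otimes\cdots\otimes K_H,\qquad \mu_t(B)=P(S_t\in B,\,A_t=1).$$
With $Q_t$ the $t$-th marginal of $Q$,
$$\mathcal O^*=\max\{\eta\ge 0:\ \eta Q_t\le\mu_t\text{ for all }t\le H\}.$$
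The choice of versions of $K_t$ is immaterial: if $\mathcal O^*>0$ for one choice, then $Q_t\ll\mu_t$ and all choices give the same $Q$. Let $\tau$ be the first time of deviation, with $\tau=H+1$ if there is none.

We call $P$ an *MDP* if $(A_t,S_{t+1})$ depends on the past only through $S_t$. Its kernels may vary with $t$, and its propensity scores are $e_t(s)=P(A_t=1\mid S_t=s)$.

We call $P$ *diffuse* if each $P_t$ is atomless and the law of $S_{1:H+1}$ is absolutely continuous with respect to $\bigotimes_tP_t$. A joint Lebesgue density suffices. So does a finite state accompanied in each period by an independent continuous covariate.

A statistic $\hat{\mathcal O}$ is a *valid O-value* for a class of laws if $P(\mathcal O^*\le\hat{\mathcal O})\ge1-\alpha$ for every $P$ in the class. Throughout, $\alpha\in(0,1/2)$.

### 2.2 Strict overlap as a flow condition

A *cut* is a sequence $B=(B_1,\dots,B_H)$ of measurable sets of states. With $B_{H+1}=\emptyset$, define
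$$F_B=\sum_{t=1}^H A_t\,I(S_t\in B_t,\ S_{t+1}\notin B_{t+1}),\qquad G_B=I(S_t\in B_t\text{ for some }t\le\tau).$$
Thus $F_B$ counts adherent exits from $B$, and $G_B$ records whether the unit reaches $B$ by the time it first deviates. Under the regime, every unit that reaches $B$ must leave it, and overlap requires these exits to appear in the data.

**Proposition 2.1.** *Under Assumption 2,*
$$\mathcal O^*\le\mathcal O_{\rm cut}\triangleq\inf_{B:\ \mathbb E G_B>0}\frac{\mathbb E F_B}{\mathbb E G_B}.$$

Neither expectation involves a propensity score or a transition model. For $H=1$ both sides equal the essential infimum of the propensity score.

### 2.3 A general strategy for lower bounds

To show that a level $\eta$ cannot be refuted at $P$, we first add latent variables to the state. They are chosen so that the enlarged process has slack at least $\eta$, while the law of the original variables is essentially unchanged. We then encode the latent variables in fine details of the observed state, using a random code that $n$ trajectories cannot reveal.

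The second step is a standard device [Robins and Ritov, 1997, Barber, 2020, Shah and Peters, 2020]. The work lies in the first step, which must succeed for an arbitrary given process as soon as its cuts are not violated.

### 2.4 Contrast with earlier work on coverage

The closest results are those of Foster et al. [2022] and Jia et al. [2024]. They use hidden states to construct MDPs with good concentrability in which policy learning or evaluation is hard. Jia et al. also exhibit an MDP whose aggregated version has exponentially worse concentrability. These are constructions of hard estimation problems. We start from an arbitrary process and ask how good the overlap of an indistinguishable process can be.

Other work estimates the occupancy ratio or proposes coverage diagnostics based on fitted models or features [e.g. Liu et al., 2018, van der Laan and Kallus, 2026, Steier, 2026]. We are not aware of an earlier characterization of what can be refuted without such modelling. That known propensity scores matter for *estimation* goes back to Robins and Ritov [1997]. We show that they also matter for checking the overlap of state distributions.

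## 3 O-values and their limits

Table 1 lists the results. Proofs are in Appendix A.

| State | Propensity scores | What governs detection | Loss in the overlap level |
|---|---|---|---|
| Full history | unknown | smallest completion probability | none |
| Markov | unknown, at most $1-c$ | minimum cut | factor $c/(2-c)$ |
| Markov | known, in $[c,1-c]$ | cuts of width about $\log n$ | factor $c/9$ |

Table 1: Summary of Theorems 3.2–3.4.

### 3.1 Cut O-value

Fix a countable generating algebra on each state space, and let $\mathcal B$ be the family of cuts built from these algebras. Choose weights $\pi_B>0$ that sum to one, and put $a_B=n^{-1}\log\{2/(\alpha\pi_B)\}$. With bars denoting sample means, define
$$\hat{\mathcal O}_{\rm cut}=\inf_{B\in\mathcal B}\ \frac{\big(\sqrt{\bar F_B}+\sqrt{Ha_B}\big)^2}{\big(\sqrt{\bar G_B}-\sqrt{a_B}\big)_+^2},\tag{1}$$
where division by zero gives $+\infty$.

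**Theorem 3.1.** *Under Assumptions 1 and 2, $P(\mathcal O^*\le\mathcal O_{\rm cut}\le\hat{\mathcal O}_{\rm cut})\ge1-\alpha$ for every $n$. Moreover, $\limsup_n\hat{\mathcal O}_{\rm cut}\le\mathcal O_{\rm cut}$ almost surely.*

As in Lei et al. [2021], one can instead split the data. Any algorithm may choose a cut on one fold, and (1) remains valid on the other fold with that single cut and $\pi_B=1$.

### 3.2 Optimality with full histories

Suppose that $S_t=(L_1,A_1,\dots,A_{t-1},L_t)$, where $L_t$ collects the covariates measured in period $t$. Let $V_t=P(\tau=H+1\mid S_t)$ be the probability of completing the regime. Let $V^*$ be the largest $\eta$ such that $V_t\ge\eta$ almost surely on $\{\tau\ge t\}$ for all $t\le H$.

**Theorem 3.2.** *If $L_1$ is atomless under $P$, then $\mathcal O_{\rm cut}=V^*$. For every $n$, every O-value that is valid for all full-history laws satisfies*
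$$P(\hat{\mathcal O}<V^*)\le\alpha .$$

The refutable quantity is therefore the completion probability, which can be far larger than the smallest cumulative propensity score. For example, let every unit start "at risk". A unit at risk adheres with probability $2/3$ and then remains at risk with probability $3/4$, while all other units always adhere. Then $\mathcal O^*=(2/3)^H$, but backward induction gives $V^*\ge1/3$.

### 3.3 Optimality in Markov decision processes

In an MDP, a unit that has deviated can still supply transitions that are useful later. The next theorem, our main result for observational studies, shows that cuts still capture what can be detected. It applies even to O-values that are required to be valid only for MDPs.

**Theorem 3.3.** *Let $P$ be a diffuse MDP with $e_t\le1-c$ for all $t$, where $c\in(0,1)$. For every $n$, every O-value that is valid for all MDPs satisfies*
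$$P\Big(\hat{\mathcal O}<\frac{c}{2-c}\,\mathcal O_{\rm cut}\Big)\le\alpha .$$

The factor does not depend on the horizon or the state space. The proof turns a maximum flow into one latent binary covariate per period. For a finite MDP, adding this covariate leaves the law of the original trajectory exactly unchanged and raises the slack to at least $c\,\mathcal O_{\rm cut}/(2-c)$.

**Corollary 3.1.** *Suppose in addition that $P(A_t=1\mid S_t,S_{t+1})\ge\kappa$ almost surely for all $t$. Then $\mathcal O_{\rm cut}\ge\kappa$, so every such O-value is at least $c\kappa/(2-c)$ with probability at least $1-\alpha$.*

The condition holds whenever the propensity scores are bounded below and one treatment decision changes the density of the next state by a bounded factor. Such effects can accumulate until the regime leaves the data almost entirely, as in Section 4.

### 3.4 Wider cuts under known propensity scores

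Now suppose that $A_t$ is drawn, given the past, with a known probability $e_t(S_t)\in[c,1-c]$. We call $e$ the *design*. Several consecutive transitions under the regime can then be recovered by importance weighting over a short window, as in Hu and Wager [2023].

A *cut of width $k$* consists of measurable functions $f_t(s_{t:t+k})\in[0,1]$, for $t\le H$, and $g(s_{1:2k})\in[0,H]$, such that $g\le\sum_tf_t$ on every path. Here and below, states with index above $H+1$ and treatments with index above $H$ are omitted. Define
$$F=\sum_{t=1}^H f_t(S_{t:t+k})\,A_t\prod_{j=t+1}^{t+k-1}\frac{A_j}{e_j(S_j)},\qquad G=g(S_{1:2k})\prod_{j=1}^{2k-1}\frac{A_j}{e_j(S_j)} .$$
Let $R_t=\mu_t\otimes K_t\otimes\cdots\otimes K_{t+k-1}$. Under Assumption 2, iterated conditioning gives $\mathbb EF=\sum_t\int f_t\,dR_t$ and $\mathbb EG=\int g\,dQ$. Since $\mu_t\ge\mathcal O^*Q_t$,
$$\mathcal O^*\,\mathbb EG\le\mathbb EF.\tag{2}$$
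For $\eta\in(0,1]$, let $\Delta_k(\eta)$ be the supremum of $\eta\,\mathbb EG-\mathbb EF$ over cuts of width $k$. The width of the narrowest violated cut is
$$k^*(\eta)=\min\{k\ge1:\ \Delta_k(\eta)>(1-c)^k\},$$
with $\min\emptyset=\infty$.

Consider tests that have level $\alpha$ over all MDPs with design $e$ and $\mathcal O^*\ge\eta$. Let $n^*(\eta)$ be the least $n$ at which some such test has power $1-\alpha$ at $P$. The test may be tailored to $P$. It yields an O-value by reporting $\eta$ upon rejection and $1$ otherwise.

**Theorem 3.4.** *Let $P$ be a diffuse MDP with a known design in $[c,1-c]$. For every $\eta\in(0,1]$, with $k^*=k^*(\eta)$,*
$$n^*(\eta)\le\Big\lceil 8H^2\log(1/\alpha)\,c^{-6k^*}\Big\rceil,\qquad n^*\Big(\frac{c\eta}9\Big)\ge\frac{(1-2\alpha)c^2}{12H^2}\,(1-c)^{-(k^*-1)} .$$
*The test in the upper bound has level $\alpha$ over all laws with design $e$ that satisfy Assumption 2 and $\mathcal O^*\ge\eta$.*

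Fix $c$ and $\alpha$, and let the horizon grow. If $k^*(\eta)=O(\log H)$, then $\eta$ can be refuted with polynomially many trajectories. Conversely, if $c\eta/9$ can be so refuted, then $k^*(\eta)=O(\log H)$.

## 4 An illustrative example with an exact exponent

Let $S_t=(X_t,U_t)$, where the $U_t$ are independent uniform variables that affect nothing. The variable $X_t$ lives on the cycle of length $8H$, represented by $\{-4H+1,\dots,4H\}$. It starts from the law $\lambda(x)\propto\exp(-|x|/\sqrt H)$.

Each $A_t$ is a fair coin. Fix $q\in(1/2,1)$. The walk steps up with probability $q$ if $A_t=1$ and with probability $1-q$ if $A_t=0$, and otherwise steps down. The observed walk is thus symmetric, while the walk under the regime drifts. Put
$$I_q=-\log\big(2\sqrt{q(1-q)}\big),\qquad \gamma=\frac{I_q}{I_q+\log2}.$$

**Theorem 4.1.** *Let $n\to\infty$ with $H/\log^2n\to\infty$ and $H=n^{o(1)}$.*

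1. *The slack $\mathcal O^*$ tends to zero faster than every power of $n$.*
2. *Every O-value that is valid for all MDPs satisfies $P\{\hat{\mathcal O}<(1-q)/3\}\le\alpha$.*
3. *Fix $\epsilon>0$, and require validity only for MDPs with the fair-coin design. Some valid O-value satisfies $P(\hat{\mathcal O}\le n^{-\gamma+\epsilon})\to1$. Every valid O-value satisfies $\limsup P(\hat{\mathcal O}<n^{-\gamma-\epsilon})\le\alpha$.*

The data have the same law in parts 2 and 3. The only difference is whether the analyst knows that treatment was randomized. For $q=0.9$, the exponent is $\gamma\approx0.42$.

## 5 Conclusion

With one treatment decision, every violation of strict overlap can eventually be detected. With many decisions and unknown propensity scores, under the conditions above, detection is essentially limited to bottlenecks. A single O-value attains this limit for all processes. Evidence of gradual drift must come from known propensity scores or from further modelling assumptions.

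Our results leave several questions open. We have not found the best constant in Theorem 3.3, and the two bounds in Theorem 3.4 differ polynomially. That theorem does not charge for finding a good cut, so the statistical and computational cost of learning one remains to be studied. Finally, the indistinguishable processes that we construct are irregular and vary with time. Assuming smoothness or time homogeneity may make more violations detectable.

# APPENDIX

## A Technical Proofs

We write $|r|$ for the total mass of a measure $r$, and $\mathrm{TV}$ for total variation distance.

### A.1 Three lemmas

Let $P$ be a diffuse MDP. A *grid* partitions each state space, apart from a $P_t$-null set, into finitely many cells of positive probability. Write $X_t$ for the cell of $S_t$, and call $(X_1,A_1,\dots,X_{H+1})$ the *record*.

Let $p$ be the finite MDP under which each triple $(X_t,A_t,X_{t+1})$ has the same law as under $P$. Its propensity scores $\bar e_t$ are the cell averages of $e_t$. For any law $p'$ of records, let $p'^{\sharp}$ be the law obtained by drawing a record and then drawing each $S_t$ independently from $P_t$ conditioned on its cell.

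**Lemma A.1** (Discretization)**.** *For every $\delta>0$ there is a grid such that $\mathrm{TV}(P,p^\sharp)\le\delta$ and each $e_t$ varies by at most $\delta$ on each cell.*

*Proof.* Take increasing finite partitions that generate the $\sigma$-fields and refine the level sets of $\lfloor e_t/\delta\rfloor$, and discard null cells. Under $P$, the triple $(S_t,A_t,S_{t+1})$ has a density with respect to $P_t\otimes\text{counting}\otimes P_{t+1}$. Its density under $p^\sharp$ is the cell average, which converges in $L^1$ by martingale convergence. Both laws are MDPs with marginals $P_t$. Replacing one transition at a time bounds their distance by the sum of the distances between the laws of the triples. ∎

Fix such a grid. A *latent model* is a finite MDP $(Z_t,A_t)$ in which each state is labelled by a cell. It induces a law of records. We say that it *keeps the design* if the propensity score of every state with label $x$ is $\bar e_t(x)$.

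**Lemma A.2** (Encoding)**.** *Suppose that a latent model has slack at least $\eta$ and record law $p'$.*

*(a) A test with level $\alpha$ over MDPs with $\mathcal O^*\ge\eta$ rejects under $P$ with probability at most $\alpha+n\{\mathrm{TV}(p',p)+\delta\}$.*

*(b) Suppose also that the model keeps the design and $e_t\in[c,1-c]$, with $\delta<c$. A test with level $\alpha$ over MDPs with design $e$ and $\mathcal O^*\ge(1-\delta/c)^H\eta$ rejects under $P$ with probability at most $\alpha+n\{\mathrm{TV}(p',p)+(H+1)\delta\}$.*

*Proof.* If $r\ge 1$ latent states at time $t$ have label $x$, split that cell into $rM$ pieces of equal probability. Deal the pieces uniformly at random, $M$ to each latent state, independently across cells and times. Run the latent model, and draw $S_t$ from $P_t$ conditioned on a uniformly chosen piece belonging to $Z_t$. For each deal, $S_t$ determines $Z_t$, and the result is an MDP with the slack of the latent model.

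Condition on the latent paths of $n$ units. With probability at least $1-(H+1)n^2/M$, no two units use the same piece at the same time. Given this event, and averaging over the deal, the pieces used in each cell form a uniformly random list of distinct pieces. Both statements also hold for $n$ draws from $p'^\sharp$, given their records. The averaged law is therefore within $2(H+1)n^2/M$ of $(p'^\sharp)^{n}$. Letting $M\to\infty$ proves (a).

For (b), replace the propensity score $\bar e_t(X_t)$ by $e_t(S_t)$ in each of these MDPs. This leaves the law under the regime unchanged. It multiplies the density of each trajectory by at least $(1-\delta/c)^H$, and it moves the trajectory law by at most $H\delta$. ∎

The *shortfall* of a finite MDP at level $\eta$ is $\sum_{t\le H}|(\eta Q_t-\mu_t)_+|$.

**Lemma A.3** (Repair)**.** *Suppose that a latent model has all propensity scores at least $a>0$ and $\mathbb P(A_1=0)\ge a'>0$. Suppose that it has shortfall $D$ at level $\eta$, with none at $t=1$, and that $\theta=D/(aa')\le1$. Then there is a latent model with slack at least $(1-\theta)\eta$ whose record law differs by at most $\theta$. It keeps the design if the original model does.*

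*Proof.* Assume $D>0$, and let $d_t=(\eta Q_t-\mu_t)_+$. Whenever $A_1=0$, divert the unit with probability $\theta$. A diverted unit draws $(t,z)$ with probability $d_t(z)/D$. At times $2,\dots,t-1$ it passes through new states indexed by $(t,z)$, whatever its treatments. It arrives at $z$ at time $t$ and then resumes the original dynamics. Give each new state an arbitrary label and the propensity score of that label.

The regime never diverts a unit, so $Q$ is unchanged. The new adherent measure at time $t$ is at least
$$(1-\theta)\mu_t+aa'\theta\,d_t/D=(1-\theta)\mu_t+d_t\ge(1-\theta)\eta Q_t .$$
The two records agree unless the unit is diverted. ∎

### A.2 The cut O-value

**Proof of Proposition 2.1.** Put $S_t^*=S_t$ for $t\le\tau$, and continue $S^*$ after time $\tau$ using the kernels $K_t$. By Assumption 2, $S^*$ has law $Q$. If $G_B=1$, then $S^*_t\in B_t$ and $S^*_{t+1}\notin B_{t+1}$ for some $t\le H$. Hence
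$$\mathcal O^*\,\mathbb EG_B\le\sum_t\mathcal O^*(Q_t\otimes K_t)(B_t\times B_{t+1}^c)\le\sum_t(\mu_t\otimes K_t)(B_t\times B_{t+1}^c)=\mathbb EF_B .\qquad∎$$

**Proof of Theorem 3.1.** Let $\bar m$ be the mean of $n$ i.i.d. variables in $[0,1]$ with expectation $m$. Hoeffding [1963, Theorem 1] bounds $\mathbb P(\bar m\ge u)$ for $u\ge m$, and $\mathbb P(\bar m\le u)$ for $u\le m$, by $\exp\{-n\,\mathrm{kl}(u,m)\}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\mathrm{kl}(u,m)\ge(\sqrt u-\sqrt m)^2$,
$$\mathbb P\big\{\pm(\sqrt{\bar m}-\sqrt m)>\sqrt a\big\}\le e^{-na}\quad\text{for each choice of sign}.\tag{3}$$
Apply (3) to $F_B/H$ and $G_B$, and take a union bound. With probability at least $1-\alpha$, every finite ratio in (1) is at least $\mathbb EF_B/\mathbb EG_B$. This proves the first claim.

For each $B\in\mathcal B$ with $\mathbb EG_B>0$, the ratio in (1) converges almost surely to $\mathbb EF_B/\mathbb EG_B$. Any measurable $B_t$ can be approximated in $P_t$-measure from the algebra, and both expectations are continuous under this approximation. This proves the second claim. ∎

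### A.3 Unknown propensity scores

**Proof of Theorem 3.2.** Take a set $E$ of histories at time $t$ that contain no deviation. Let $B_u$ be empty for $u<t$. For $t\le u\le H$, let $B_u$ consist of the histories without deviation that extend a member of $E$. Then
$$\mathbb EF_B=P(S_t\in E,\ \tau=H+1),\qquad \mathbb EG_B=P(S_t\in E).$$
Taking the infimum over $t$ and $E$ gives $\mathcal O_{\rm cut}\le V^*$. If $V^*=0$, nothing remains to be proved, so let $\eta=V^*>0$.

*Completing the paths.* Let $\Lambda_t$, $\sigma_t$ and $C_t$ be the sub-probability laws of $L_{1:t}$ on $\{\tau\ge t\}$, $\{\tau=t\}$ and $\{\tau=H+1\}$, respectively. By the definition of $V^*$,
$$\Gamma_t\triangleq C_t/\eta-\Lambda_t\ge0\qquad(t\le H+1).$$
The marginal of $\Gamma_{t+1}$ on $L_{1:t}$ is $\Gamma_t+\sigma_t$. Thus $\Gamma_{t+1}=(\Gamma_t+\sigma_t)\otimes N_t$ for some probability kernel $N_t$.

Define $L^*$ by $L^*_{1:\tau}=L_{1:\tau}$, continuing after time $\tau$ with the kernels $N_t$. Let $D_t$ be the law of $L^*_{1:t}$ on $\{\tau<t\}$. Then $D_1=0$ and $D_{t+1}=(D_t+\sigma_t)\otimes N_t$, so $D_t\le\Gamma_t$ by induction. The law of $L^*$ is therefore $C_{H+1}+D_{H+1}\le C_{H+1}/\eta$. Equivalently,
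$$\mathbb P(\tau=H+1\mid L^*)\ge\eta\quad\text{almost surely}.\tag{4}$$

*An indistinguishable population.* Draw $M$ independent copies of $L^*$. Their first coordinates are almost surely distinct. Let $P^{(M)}$ choose one copy uniformly and draw the trajectory from its conditional law given that copy.

Under $P^{(M)}$, the baseline covariate identifies the copy, and a unit follows that copy until it deviates. The law under the regime is thus uniform on the $M$ copies. By (4), $\mathcal O^*(P^{(M)})\ge\eta$.

Given that $n$ units choose distinct copies, their trajectories, averaged over the copies, are i.i.d. from $P$. Hence $P(\hat{\mathcal O}<\eta)\le\alpha+n^2/M$ for every valid O-value, and we let $M\to\infty$. Applying this to $\hat{\mathcal O}_{\rm cut}$ and using Theorem 3.1 gives $\mathcal O_{\rm cut}\ge V^*$. ∎

**Proof of Theorem 3.3.** Write $\omega=\mathcal O_{\rm cut}$, and assume $\omega>0$. Taking $B_1$ to be the whole space and the other sets empty shows that $\omega\le 1$.

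Take a grid from Lemma A.1. In this proof $K_t$ and $K_t^0$ denote the kernels of $p$ after adherence and after deviation. Put
$$m_t(x,y)=P(X_t=x,A_t=1,X_{t+1}=y),\qquad\sigma_t(x)=P(\tau=t,X_t=x).$$
The measures $m_t$ are the same under $p$. Let $\sigma_t'$ be the analogue of $\sigma_t$ under $p$. Then $\sigma_1'=\sigma_1$ and $\sum_t|(\sigma'_t-\sigma_t)_+|\le\delta$.

*Step 1: a flow.* Form a network with nodes $(t,x)$. For $t\le H$, join a source to $(t,x)$ with capacity $\omega\sigma_t(x)$, and join $(t,x)$ to $(t+1,y)$ with capacity $m_t(x,y)$. Merge layer $H+1$ into a sink.

A network cut whose source side is $B$ has capacity
$$\omega\sum_t\sigma_t(B_t^c)+\mathbb EF_B\ \ge\ \omega\sum_t|\sigma_t|,$$
because $\mathbb EF_B\ge\omega\,\mathbb EG_B\ge\omega\sum_t\sigma_t(B_t)$. The maximum flow equals the minimum cut capacity [Ford and Fulkerson, 1956], so some flow saturates every source edge. That is, there are $0\le\phi_t\le m_t$, with $\phi_0=0$, such that
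$$\Phi_t(x)\triangleq\sum_y\phi_t(x,y)=\sum_v\phi_{t-1}(v,x)+\omega\sigma_t(x).\tag{5}$$

*Step 2: a latent bit.* Let $h_t=\phi_t/m_t$, with $0/0=0$. Put $b_{H+1}=1$ and
$$b_t(x)=1-\bar e_t(x)+c\,\bar e_t(x)\sum_yh_t(x,y)K_t(y\mid x).$$
Since $c\le1-\bar e_t$ and $\bar e_t\le1-c$,
$$c\le b_t\le1,\qquad b_t\le(2-c)(1-\bar e_t).\tag{6}$$
Given $X_t=x$, define a joint law of $(J_t,A_t,X_{t+1},J_{t+1})$, with $J_t,J_{t+1}\in\{0,1\}$, as follows.

| $J_t$ | $A_t$ | $J_{t+1}$ | Probability, jointly with $X_{t+1}=y$ |
|---|---|---|---|
| 1 | 0 | 1 | $(1-\bar e_t(x))K^0_t(y\mid x)\,b_{t+1}(y)$ |
| 1 | 0 | 0 | $(1-\bar e_t(x))K^0_t(y\mid x)\,\{1-b_{t+1}(y)\}$ |
| 1 | 1 | 1 | $\bar e_t(x)K_t(y\mid x)\,c\,h_t(x,y)$ |
| 0 | 1 | 1 | $\bar e_t(x)K_t(y\mid x)\,\{b_{t+1}(y)-c\,h_t(x,y)\}$ |
| 0 | 1 | 0 | $\bar e_t(x)K_t(y\mid x)\,\{1-b_{t+1}(y)\}$ |

The entries are nonnegative by (6), and those with $J_t=1$ sum to $b_t(x)$.

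Define a latent model on $Z_t=(X_t,J_t)$ by conditioning this table on $J_t$. Start it with $X_1$ as under $p$ and $J_1\sim\mathrm{Bernoulli}(b_1(X_1))$. If adherence has probability zero at $(x,1)$, choose any adherent kernel there that keeps $J=1$. States $(x,0)$ with $b_t(x)=1$ are never entered and are omitted.

Suppose that $J_t$ is $\mathrm{Bernoulli}(b_t(X_t))$ given the record so far. Summing the table over $J_t$ shows that $(A_t,X_{t+1})$ then has its conditional law under $p$. It also shows that $J_{t+1}$ is $\mathrm{Bernoulli}(b_{t+1}(X_{t+1}))$ given the extended record. By induction, the record law is exactly $p$. This is an intertwining argument of the kind used by Rogers and Pitman [1981].

*Step 3: overlap of the latent model.* Write $\tilde Q_t$ and $\tilde\mu_t$ for its measures, and let $\zeta$ be the first time at which $J=1$. Units with $J=0$ always adhere, so the path up to time $\zeta$ has the same law in the data as under the regime. Under the regime, $J$ remains $1$ afterwards. Therefore
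$$\tilde Q_t(x,0)=\mathbb P(\zeta>t,X_t=x)\le\tilde\mu_t(x,0).$$
By Step 2 and (6), the mass that enters $J=1$ at time $t$ satisfies
$$\mathbb P(\zeta=t,X_t=x)\le p(\tau\ge t,X_t=x)\,b_t(x)\le(2-c)\sigma'_t(x).$$
Within $J=1$, the adherent kernel is $\phi_t(x,y)/\Phi_t(x)$ wherever $\Phi_t(x)>0$. Comparing with (5), induction on $t$ gives
$$\omega\tilde Q_t(\cdot,1)\le(2-c)(\Phi_t+E_t),$$
where $E_t$ is a measure of mass at most $\sum_{u\le t}|(\sigma'_u-\sigma_u)_+|\le\delta$.

The third row of the table gives $\tilde\mu_t(\cdot,1)=c\,\Phi_t$. Thus the shortfall at level $\eta_0=c\omega/(2-c)$ is at most $H\delta$, with none at $t=1$.

*Step 4: conclusion.* Put $a=\sqrt\delta$, and replace each latent propensity score $u$ by $a+(1-a)u$. This preserves $\tilde Q$, multiplies each path probability by at least $(1-a)^H$, and moves the record law by at most $Ha$. The shortfall at level $(1-a)^H\eta_0$ is at most $H\delta$, still with none at $t=1$.

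Apply Lemma A.3 with $a'=c(1-a)$, so that $\theta=O(\sqrt\delta)$. As $\delta\to0$, we obtain latent models with slack at least $\eta_0-o(1)$ and $\mathrm{TV}(p',p)\to0$. Lemma A.2(a) gives $P(\hat{\mathcal O}<\eta)\le\alpha$ for every $\eta<\eta_0$. Let $\eta\uparrow\eta_0$. ∎

**Proof of Corollary 3.1.** Conditioning each term of $F_B$ on $(S_t,S_{t+1})$ gives
$$\mathbb EF_B\ge\kappa\sum_tP(S_t\in B_t,\ S_{t+1}\notin B_{t+1})\ge\kappa\,\mathbb EG_B,$$
because an observed path that meets $B$ must also leave it. ∎

### A.4 Known propensity scores

The latent bit above changes the propensity scores, so it cannot be used when the design is known. Instead, we let the latent state store the unit's future under the regime. We alter that future only so far ahead that the unit almost always deviates before the alteration is seen.

**Proposition A.1.** *Let $p$ be a finite MDP with propensity scores in $[c,1-c]$, and let $Q$ and $R_t$ be its measures, for a width $k\ge1$. Let $\ell\ge1$ and $\eta\in(0,1]$. Let $\nu$ be a law of paths $x_{1:H+1}$ that agrees with $Q$ on $x_{1:\ell+k}$, and write $\nu_t$ for its marginal on the window $x_{t:t+k}$. Put*
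$$r_t=(\eta\nu_t-R_t)_+,\qquad\varepsilon=\sum_{t\le H}|r_t|+H(1-c)^\ell+H^2\eta(1-c)^k .$$
*If $\varepsilon\le c^2/4$, some latent model keeps the design, has slack at least $c\eta/8$, and has record law within $3\varepsilon/c^2$ of $p$.*

*Proof.* Replace $\nu$ by the Markov law of order $k$ with the same window marginals,
$$\nu(x_{1:k+1})\prod_{u>k+1}\nu(x_u\mid x_{u-k:u-1}).$$
Since $Q$ is Markov, this law still agrees with $Q$ on $x_{1:\ell+k}$. Let $N_t(\cdot\mid w)$ be the conditional law of $x_{t:H+1}$ under $\nu$, given that the window at $t$ is $w$. For a measure $R$ on windows, write $RN_t$ for the resulting measure on paths. Put $h_t=\min\{1,\eta\nu_t/R_t\}$, with $h_t=0$ where $R_t=0$. Then $h_tR_t=\eta\nu_t-r_t$.

*Step 1: drafts and plans.* A *run* begins at time 1 and in the period after each deviation. We can generate $p$ as follows. At the start of a run, draw a *draft* of all future states from the adherent kernels, and follow it until the next deviation. Call this the reference process. In it, the window at $t$ of the current draft has sub-probability law $R_t$ on $\{A_t=1\}$.

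Attach a *plan* to each run before drawing any of its treatments.

- In the first run, keep the draft through time $\ell+k$ and draw the rest conditionally from $\nu$. This plan has law $\nu$.
- In a later run, mark each time $t\le H$ of the draft independently, with probability $(c/2)h_t(w)$, where $w$ is the draft's window at $t$. At the first marked time $t$, keep the draft through $t+k$ and draw the rest from $N_t(\cdot\mid w)$. If there is no mark, the plan is the draft.

The latent model follows plans in place of drafts. Its state is the remaining part of the current plan, labelled by the first entry $x$, and its propensity score is that of $x$ under $p$. Adherence deletes the first entry. Deviation draws the next state as under $p$, together with a new plan. This is a finite MDP that keeps the design. Under the regime, its state at time $t$ has law $\nu_tN_t$.

Couple the two processes until an altered entry is reached. In the first run, this requires adherence at times $1,\dots,\ell+k$. After a mark at $t$, it requires adherence at times $t,\dots,t+k$. The event that $t$ is marked in the current run and $A_t=1$ has probability at most $|h_tR_t|\le\eta$. The coupling therefore fails with probability at most
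$$\beta=(1-c)^\ell+H\eta(1-c)^k,\qquad\text{and } H\beta\le\varepsilon .$$

*Step 2: earlier marks use up at most half of each window.* Work in the reference process, and write
$$R_t=R_t^{\rm first}+R_t^{\rm old}+R_t^{\rm new}.$$
The three terms correspond to the first run, to later runs with a mark before $t$, and to the other later runs.

Fix $u<t$. On the event that $u$ is marked in the current run and $A_u=1$, the law of the draft from time $u$ is at most $(c/2)\eta\nu_u$, extended by the adherent kernels. Adherence at times $u+1,\dots,t$ contributes a further factor of at most $(1-c)^{t-u}$.

Suppose that $t-u\le k$. Restrict the inequality $\eta\nu_t\le R_t+r_t$ to the coordinates $x_{t:u+k}$, and extend both sides to time $t+k$ by the adherent kernels. On the left we obtain the window at $t$ of the extension of $\eta\nu_u$. On the right, $R_t$ is restored and $r_t$ keeps its mass.

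The terms with $t-u>k$ have total mass at most $\eta(1-c)^k/2$. Since $(c/2)\sum_{j\ge1}(1-c)^j\le1/2$, summing over $u$ gives
$$R_t^{\rm old}\le\tfrac12R_t+E_t,\qquad|E_t|\le\tfrac12\{|r_t|+\eta(1-c)^k\}.\tag{7}$$

*Step 3: overlap.* On $\{A_t=1\}$, runs first marked at $t$ contribute $(c/2)(h_tR_t^{\rm new})N_t$ to the law of the remaining plan. For $t\le\ell$, first runs contribute $R_t^{\rm first}N_t$. Indeed, their draft and plan agree through $t+k$, and under $\nu$ the states before and after the window are conditionally independent given the window. For $t>\ell$, we have $|R_t^{\rm first}|\le(1-c)^\ell$.

The law of the remaining plan on $\{A_t=1\}$ is thus at least
$$\Big[\tfrac c2h_t\big(R_t-R_t^{\rm old}-I(t>\ell)R_t^{\rm first}\big)\Big]N_t .$$
By (7) and $h_tR_t=\eta\nu_t-r_t$, this falls short of $(c\eta/4)\nu_tN_t$ by mass at most
$$|r_t|+\eta(1-c)^k+(1-c)^\ell .$$
Passing from the reference process to the latent model costs at most $\beta$ at each time. The latent model therefore has shortfall at most $2\varepsilon$ at level $c\eta/4$. There is none at $t=1$, since its propensity scores are at least $c$.

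Apply Lemma A.3 with $a=a'=c$, so that $\theta\le2\varepsilon/c^2\le1/2$. The repaired model has slack at least $c\eta/8$, and its record law is within $\beta+\theta\le3\varepsilon/c^2$ of $p$. ∎

**Proof of Theorem 3.4.** For the upper bound, let $k=k^*<\infty$. Choose a cut of width $k$ for which $T=\eta G-F$ has mean greater than $(1-c)^k\ge c^k$ under $P$. By (2), its mean is at most zero under the null hypothesis. Its range has length at most $2Hc^{-2k}$. Reject when $\bar T>c^k/2$. Hoeffding's inequality bounds both error probabilities by $\exp\{-nc^{6k}/(8H^2)\}$.

For the lower bound, the claim is trivial if $k^*=1$. Otherwise it suffices to show, for each integer $1\le k<k^*$, that
$$n^*(c\eta/9)\ge\frac{(1-2\alpha)c^2}{12H^2(1-c)^k}.\tag{8}$$
We may assume $3H^2(1-c)^k<c^2/4$, since otherwise the right side is at most one.

Take a grid from Lemma A.1. A cut for $p$ is also a cut for $P$, after assigning each discarded null set to some cell. The statistics $F$ and $G$ are uniformly bounded, and they change by $O(\delta)$ when $\bar e$ is replaced by $e$. Hence the value of $\Delta_k(\eta)$ under $p$ satisfies
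$$\Delta_k^p(\eta)\le(1-c)^k+O(\delta),$$
with a constant that depends only on $H$, $c$ and $k$.

Now work under $p$, and let $\nu$ range over path laws that agree with $Q$ on $x_{1:2k}$. For given $f$, the largest admissible $g$ is the minimum of $\sum_tf_t$ over continuations of $x_{1:2k}$. The finite-dimensional minimax theorem therefore gives
$$\Delta_k^p(\eta)=\max_{0\le f\le1}\min_\nu\sum_t\int f_t\,d(\eta\nu_t-R_t)=\min_\nu\sum_t|(\eta\nu_t-R_t)_+| .$$

Apply Proposition A.1 to a minimizer, with $\ell=k$. Then $\varepsilon\le3H^2(1-c)^k+O(\delta)$. For small $\delta$, this is at most $c^2/4$, and $(1-\delta/c)^Hc\eta/8\ge c\eta/9$. Apply Lemma A.2(b) and let $\delta\to0$. Every level-$\alpha$ test of $\mathcal O^*\ge c\eta/9$ then has power at most $\alpha+9nH^2(1-c)^k/c^2$ at $P$. This implies (8). ∎

### A.5 The random walk

**Proof of Theorem 4.1.** We have $P(|X_1|>u)\le2e^{-u/\sqrt H}$. Since $\sqrt H/\log n\to\infty$, this bound and Hoeffding's inequality give, for every fixed $\xi>0$,
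$$P\Big(\max_t|X_t|>\xi H\Big)=o(n^{-C})\quad\text{for every }C.\tag{9}$$

*Parts 1 and 2.* Under $Q$, the event $X_H>(2q-1)H/2$ has probability tending to one. Together with (9), this proves part 1. Next, $P(A_t=1\mid S_t,S_{t+1})$ is either $q$ or $1-q$. Corollary 3.1 with $c=1/2$ proves part 2.

*Part 3, upper bound.* Fix $\xi\in(0,2q-1)$ and put $I_{q,\xi}=\mathrm{kl}((1+\xi)/2,q)$, which tends to $I_q$ as $\xi\to0$. Let
$$k=\Big\lceil\frac{(1+\xi)\log n}{I_{q,\xi}+\log2}\Big\rceil,\qquad J=\lfloor(H-1)/k\rfloor,\qquad t_*=1+Jk .$$
Every path with $x_1\ge-\xi Jk/2$ has at least one of the following properties:

- $x_{t+k}-x_t\le\xi k$ for some $t\in\{1,1+k,\dots,t_*-k\}$;
- $x_{t_*}>\xi Jk/2$.

Let $W$ indicate that a trajectory has the first property at some such $t$ with $A_t=\dots=A_{t+k-1}=1$, or the second property with $A_{t_*}=1$. Let $G=I(X_1\ge-\xi Jk/2)$. By (2), every MDP with the fair-coin design satisfies $\mathcal O^*\mathbb EG\le2^kH\,\mathbb EW$. By (3), with $a=\log(2/\alpha)/n$, the statistic
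$$\hat{\mathcal O}=2^kH\,\frac{(\sqrt{\bar W}+\sqrt a)^2}{(\sqrt{\bar G}-\sqrt a)_+^2}$$
is a valid O-value.

Under $P$, (9) controls both the second property and passage around the cycle. The binomial tail bound then gives
$$\mathbb EW\le H2^{-k}e^{-kI_{q,\xi}}+o(1/n)=o(1/n).$$
Also $\bar G\to1$ in probability. With probability tending to one,
$$\hat{\mathcal O}=O(2^kH/n)=n^{-1+(1+\xi)\log2/(I_{q,\xi}+\log2)+o(1)} .$$
The exponent tends to $-\gamma$ as $\xi\to0$.

*Part 3, lower bound.* Fix $\xi>0$, and let
$$k=\Big\lceil\frac{(1+\xi)\log n}{I_q+\log2}\Big\rceil,\qquad\ell=\lceil2\log_2n\rceil .$$
Choose even integers $b\to\infty$ with $b=o(k)$. Define $\nu$ by drawing $x_1$ from $\lambda$ and drawing the increments independently of $x_1$. The first $\ell+k-1$ increments are as under $Q$. The others form independent blocks of length $b$, each distributed as under $Q$ conditioned on having sum zero. The last block is truncated at the horizon.

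Under $Q$, a block has sum zero with probability
$$\binom b{b/2}\{q(1-q)\}^{b/2}\ge\frac{e^{-bI_q}}{b+1}.$$
A window meets at most $k/b+2$ blocks. The law of its increments under $\nu$ therefore has density at most $e^{kI_q+o(k)}$ with respect to their law under $Q$.

Under $\nu$, the displacement from $x_1$ never exceeds $\ell+k+b=o(\sqrt H)$. On the cycle, $\lambda(x+j)\ge e^{-|j|/\sqrt H}\lambda(x)$ for all $x$ and $j$. Given all the increments, the law of $x_t$ under $\nu$ is thus at most $(1+o(1))\lambda$.

Under $P$ the walk is symmetric, and its mean absolute displacement is at most $\sqrt H$. Jensen's inequality gives $\mu_t\ge\lambda/(2e)$. It follows that $\eta\nu_t\le R_t$ for all $t$, for some
$$\eta=e^{-kI_q+o(k)}=n^{-(1+\xi)\gamma+o(1)} .$$

In Proposition A.1 we now have $r_t=0$ and
$$\varepsilon=H2^{-\ell}+H^2\eta\,2^{-k}=o(1/n).$$
The grid with cells $\{x\}\times[0,1]$ has $\delta=0$. Lemma A.2(b) therefore gives $P(\hat{\mathcal O}<\eta/16)\le\alpha+o(1)$ for every valid O-value. Taking $\xi<\epsilon/\gamma$ completes the proof. ∎
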